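# WHAT THE RELAXED CQ ALGORITHM COMPUTES ON THE NOISY LASSO: OVERFITTING AND A CUBIC LAW FOR GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Relaxed CQ algorithms are routinely tested on the LASSO, although noise typically makes the underlying split feasibility problem inconsistent. We determine the long-run behaviour on this problem of the algorithm of Gibali, Mai and Vinh, with a constant parameter $\rho\in(0,4)$ and subgradients with entries $\pm1$. The matrix is $m\times n$ standard Gaussian, the signal is $K$-sparse, $K\log(n/m)\ll m\ll n$, and the radius is the $\ell_1$ norm of the signal. With high probability, and in mean square over the iterations, the residual is $\kappa e+o(\|e\|)$, where $e$ is the noise and $\kappa$ solves an explicit cubic equation. As the noise grows, $\kappa$ falls from $1$, the value for the LASSO, to $0$, which means that the noise is interpolated. The stepsizes of Yang and of López et al. give $\kappa\to0$ at every noise level. The recovery error obeys the LASSO bound when $\|e\|^2\le 2K/(\rho mn)$, and above this level we determine it up to a factor $n^{o(1)}$. We also prove a recovery bound that remains valid when the radius is zero.

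## 1. Introduction.

Given closed convex sets $C$ and $Q$ and a linear operator $A$, the Split Feasibility Problem (SFP) of Censor and Elfving [4] asks for a point $x$ with
$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1}$$
Byrne's CQ algorithm [3] is the gradient projection method for $f(x)=\frac12\|(I-P_Q)Ax\|^2$. If (1) has no solution, it still converges to a minimizer of $f$ over $C$, provided that one exists.

Yang [19] replaced the two sets by half-spaces built from subgradients. López et al. [9] introduced the stepsize $\rho f/\|\nabla f\|^2$, and Dang et al. [6] added inertia to Yang's method. Gibali, Mai and Vinh [8] combined these devices, and in doing so they changed the stepsize to
$$\lambda_k=\frac{\rho f(w^k)}{\max\{1,\|\nabla f(w^k)\|\}^2}. \tag{2}$$
The floor $1$ leaves no trace in their convergence theorem, which concerns solvable problems.

The test problem in [8] is the LASSO [16],
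$$\min\ \tfrac12\|Ax-b\|^2\quad\text{subject to}\quad\|x\|_1\le t. \tag{3}$$
It is treated as an SFP in which $C$ is the $\ell_1$ ball and $Q=\{b\}$. The matrix $A\in\mathbb R^{m\times n}$ has independent $N(0,1)$ entries, $b=Ax^\dagger+e$ for a $K$-sparse signal $x^\dagger$, and $t=\|x^\dagger\|_1$. For $e\ne0$ this SFP is typically inconsistent, and then the iterates do not converge (Proposition 3.3). This leads to the following question.

**Question 1.** What does the algorithm of [8] compute from noisy data, and what difference does the floor in (2) make?

We answer it for a fixed $\rho\in(0,4)$ and subgradients in $\{\pm1\}^n$, in the regime
$$K\ge1,\qquad m/n\to0,\qquad K\log(n/m)/m\to0. \tag{4}$$
Put $\sigma^2=\|e\|^2/m$. The following statements hold with high probability, for all starting points, in mean square over the iterations.

1. The residual $b-Ax^k$ is $\kappa e+o(\|e\|)$, where
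$$\kappa+\Lambda\kappa^3=1,\qquad \Lambda=\tfrac\rho2\min\{1,n\|e\|^2\}\log\frac nm. \tag{5}$$
With the stepsizes of [6, 9, 19] the residual is $o(\|e\|)$, however small the noise is (Theorem 4.4).

2. The squared recovery error is $O(\sigma^2K\log(n/K)/m)$, as for the LASSO, if $\|e\|^2\le2K/(\rho mn)$. Above this level it is $\sigma^2\min\{1,n\|e\|^2\}\,n^{o(1)}$. With the stepsizes of [6, 9, 19] it is always $\sigma^2n^{o(1)}$ (Theorem 4.5).

3. For every radius $0\le t\le\|x^\dagger\|_1$ the squared error is $O(\sigma^2+1/(mn))+o(\|x^\dagger\|^2)$. This includes $t=0$, where $C=\{0\}$ (Theorem 5.1).

So the floor determines whether the algorithm removes the noise. If $m/n$ tends to a constant in $(0,1)$ and $n\|e\|^2\ge1$, the squared error is at least a constant times $\sigma^2$, however sparse the signal is (Proposition 5.2).

Here is a heuristic for (5), which the proofs do not use. The relaxed projection moves every coordinate by the same amount $\nu$, so almost all coordinates oscillate around zero. A coordinate that has just changed sign counts negatively in the linearized constraint. The oscillation therefore grants the other coordinates an extra $\ell_1$ budget of about $n\nu/2$. One unit of budget fits about $\sqrt{2\log(n/m)}$ units of noise. Balancing the projection against the gradient step gives $\nu\approx\lambda\sqrt{2\log(n/m)}\,\|r\|$, where $r$ is the residual. Hence $\|e\|-\|r\|\approx n\lambda\log(n/m)\|r\|$, and $\lambda=\rho\|r\|^2/2$ while the floor is active.

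Projection methods for inconsistent problems are surveyed in [5]; see also [2, 20]. Singh and Necoara [14] obtain convergence rates for a half-space method with diminishing steps. Closest to (2) are the studies of Polyak steps with an underestimated optimal value by Orabona and D'Orazio [11] and by Oikonomou and Loizou [10], who use the same floor. They prove convergence to a neighbourhood, and [11] gives examples of non-convergence. The size of those neighbourhoods is at least the underestimate. Here that is about $\|e\|^2/2$, the whole difference in objective value between the LASSO and an interpolant. The oscillation of $\ell_1$ subgradient steps is itself well known; see, e.g., [13].

Precise error formulas are known for exact minimizers. Stojnic [15] and Oymak et al. [12] treat the LASSO. Wang et al. [17] show, under Gaussian noise and growth conditions on the dimensions, that basis pursuit has squared error asymptotic to $\sigma^2/\log(n/m)$. The sensitivity of $\ell_1$-constrained estimators to the radius is studied in [1]. Our Gaussian estimates use the distance to a scaled subdifferential from [12, 15]. They also use the idea of representing the noise by a vector of small $\ell_1$ norm from [17, 18]. To our knowledge, neither the residual nor the recovery error of relaxed CQ iterates on noisy data has been determined before.

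Section 2 contains the Gaussian estimates. Section 3 states the algorithm and derives deterministic inequalities for its long-run averages. The main theorems are proved in Section 4. Section 5 treats smaller radii and proportional dimensions.

## 2. Preliminaries.

The Euclidean norm is $\|\cdot\|$, and $L_0=\log(n/m)$. The quantities $m,K,x^\dagger,e$ are deterministic and may depend on $n$. Noise independent of $A$ is covered by conditioning. "With high probability" (w.h.p.) means on an event whose probability tends to $1$ as $n\to\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\rho$ unless we say otherwise.

**Definition 2.1.** A *mean* is a functional on bounded real sequences of the form
$$\mathsf M[y_k]=\lim_{T\to\mathcal U}\frac1T\sum_{k=1}^Ty_k,$$
where $\mathcal U$ is a free ultrafilter on $\mathbb N$.

A mean is linear, positive and shift invariant. It vanishes on null sequences and satisfies the Cauchy–Schwarz inequality. The upper and lower limits of the averages of a given sequence are each attained by some mean. A bound valid for all means therefore holds for both limits.

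**Lemma 2.2.** ([7, Theorems 9.26 and 9.2]) *Let $A$ be an $m\times n$ standard Gaussian matrix with $m<n$.*

1. *For $y>0$, with probability at least $1-2\exp(-y^2/2)$, all $m$ singular values of $A$ are within $\sqrt m+y$ of $\sqrt n$.*
2. *There is an absolute constant $\mu_0>0$ such that, if $j(1+\log(n/j))\le\mu_0m$, then with probability at least $1-2\exp(-\mu_0m)$ every $j$-sparse $u$ satisfies $\frac12\sqrt m\|u\|\le\|Au\|\le\frac32\sqrt m\|u\|$.*

**Lemma 2.3.** *Assume (4), let $\|e\|=1$ and put $h=A^Te$. For a deterministic $s\in[K,3m]$ put*
$$L=\log(n/s),\qquad \ell=\sqrt{2L}-1.$$
*Let $\tau\le\sqrt{2L}$ be deterministic with $\tau\to\infty$, and put $d_\tau^2=4K\tau^2+n\exp(-\tau^2/2)$. Then the following hold w.h.p.*

1. *The singular values of $A$ are within $2\sqrt m$ of $\sqrt n$.*
2. *For all $x\in\mathbb R^n$,*
$$\sqrt m\|x-x^\dagger\|\lesssim\|A(x-x^\dagger)\|+\sqrt{L_0}\,(\|x\|_1-\|x^\dagger\|_1)_+.$$
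3. *There is $h^\tau\in\mathbb R^n$ with $\|h^\tau\|_\infty\le\tau$, $\langle h^\tau,x^\dagger\rangle=\tau\|x^\dagger\|_1$, $\|h-h^\tau\|\le d_\tau$ and $\|h^\tau\|\le2\sqrt n$.*
4. *There is $v\in\mathbb R^n$ with $\|v\|_1\le1$ and $Av=\ell e+p$, where $p\perp e$ and $\|p\|^2\le m/(sL)$.*

*Proof.* Condition (4) implies $m\to\infty$, $L\to\infty$ and $K\log(n/K)=o(m)$. Part 1 is Lemma 2.2(1) with $y=\sqrt m$.

For part 2, apply Lemma 2.2(2) with $j=\lfloor\mu_0m/(2L_0)\rfloor$. Split $u=x-x^\dagger$ into blocks of $j$ coordinates in order of decreasing modulus. The norms of all blocks except the first sum to at most $\|u\|_1/\sqrt j$. Therefore
$$\sqrt m\|u\|\le2\|Au\|+4\sqrt{m/j}\,\|u\|_1.$$
By sparsity, $\|u\|_1\le\|x\|_1-\|x^\dagger\|_1+2\sqrt K\|u\|$. Since $K=o(j)$, the contribution of the last term is absorbed by the left-hand side.

For part 3, note that $h$ is standard Gaussian. Put $h^\tau_i=\tau\operatorname{sign}x_i^\dagger$ on the support $S$ of $x^\dagger$. Elsewhere let $h^\tau_i$ be the projection of $h_i$ onto $[-\tau,\tau]$. We have
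$$\mathbb E\|h_S\|^2\le K,\qquad \mathbb E(|h_i|-\tau)_+^2\le2\tau^{-3}\exp(-\tau^2/2).$$
Markov's inequality gives $\|h-h^\tau\|\le d_\tau$ w.h.p. As $d_\tau=o(\sqrt n)$, also $\|h^\tau\|\le2\sqrt n$.

For part 4, let $J=\{i:|h_i|>\ell\}$. The binomial variable $|J|$ has expectation at least
$$\frac n{\sqrt{2\pi}}\exp\Big(-\tfrac12\big(\ell+\tfrac12\big)^2\Big)\gtrsim s\exp\big(\sqrt{L/2}\big).$$
By Chebyshev's inequality, $|J|\ge2sL$ w.h.p. Let $v$ be the multiple of $\operatorname{sign}(h)\mathbf 1_J$ with $\langle h,v\rangle=\ell$. Then $\|v\|_1\le1$ and $\|v\|^2\le1/(2sL)$. The matrix $(I-ee^T)A$ is independent of $h$. Given $h$, the vector $p=(I-ee^T)Av$ is thus centred Gaussian with covariance $\|v\|^2(I-ee^T)$. So $\|p\|^2\le2m\|v\|^2$ w.h.p. $\square$

**Remark 1.** Lemma 2.3 contains the standard LASSO bound. Let $\hat x$ solve (3) with $t=\|x^\dagger\|_1$ and $\|e\|=1$, and put $\hat u=\hat x-x^\dagger$. Optimality and part 3 give $\|A\hat u\|^2\le\langle h,\hat u\rangle\le d_\tau\|\hat u\|$. Take $s=K$ and $\tau=\sqrt{2L}$, use part 2, and rescale. We obtain
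$$\|\hat x-x^\dagger\|^2\lesssim\sigma^2\frac Km\log\frac nK,\qquad b-A\hat x=e+o(\|e\|). \tag{6}$$
In particular, the SFP is inconsistent w.h.p. when $e\ne0$.

## 3. The relaxed CQ algorithm for the LASSO.

### 3.1. The algorithm.

Let $f(x)=\frac12\|Ax-b\|^2$ and $c(x)=\|x\|_1-t$, where $t\ge0$. To treat the earlier methods at the same time, we replace the number $1$ in (2) by a parameter $\omega$, which may depend on $n$.

**Algorithm 1.** (Relaxed CQ algorithm with floor $\omega$)

**Initialization:** Fix $\rho\in(0,4)$, $\omega\ge0$, $\theta\in[0,1)$, a summable sequence $\epsilon_k\ge0$ and points $x^0,x^1\in\mathbb R^n$.

**Iterative Step:** Choose $\alpha_k\in[0,\theta]$ with $\alpha_k\|x^k-x^{k-1}\|^2\le\epsilon_k$, and put
$$w^k=x^k+\alpha_k(x^k-x^{k-1}), \tag{7}$$
$$\lambda_k=\frac{\rho f(w^k)}{\max\{\omega,\|\nabla f(w^k)\|\}^2}. \tag{8}$$
Choose $\xi^k\in\partial c(w^k)\cap\{\pm1\}^n$, let $C_k=\{x:\langle\xi^k,x\rangle\le t\}$, and put
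$$x^{k+1}=P_{C_k}\big(w^k-\lambda_k\nabla f(w^k)\big). \tag{9}$$

A *run* is any infinite sequence generated in this way. If the denominator in (8) vanishes, the stepsize is immaterial and we set $\lambda_k=\rho/(2n)$.

**Remark 2.** (i) For $\omega=1$ this is Algorithm 1 of [8] with $\rho_k\equiv\rho$ and with $Q$ described by the function $\|y-b\|$. For $\omega=0$ we get the stepsize of [9]. Under the label $\omega=0$ we also allow the constant stepsize $\lambda_k\equiv\rho/(2\|A\|^2)$ of [6, 19]. All proofs cover this choice.

(ii) The experiments in [8] use $\xi^k_i=0$ at a vanishing coordinate. The two conventions differ only when $w^k$ has an exactly zero entry. Since the starting points are arbitrary, our results also hold with that convention whenever this happens only finitely often.

We use the notation
$$r^k=b-Aw^k,\qquad a^k=\lambda_kA^Tr^k,\qquad \gamma_k=n\lambda_k,\qquad G_k=\sqrt n\,\|a^k\|.$$
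Then (9) reads
$$x^{k+1}=w^k+a^k-\frac{N_k}n\xi^k,\qquad N_k=\big(\langle\xi^k,w^k+a^k\rangle-t\big)_+. \tag{10}$$
From the stepsize rule and $\langle\xi^k,w^k\rangle=\|w^k\|_1$ we get
$$G_k^2\le\tfrac\rho2\gamma_k\|r^k\|^2,\qquad c(w^k)\le N_k+G_k. \tag{11}$$

### 3.2. Long-run analysis.

In this subsection $A$ is any matrix of full row rank.

**Lemma 3.1.** *Every run is bounded and satisfies $w^k-x^k\to0$. For every mean and every $z\in\mathbb R^n$, with $r_z=b-Az$,*
$$\mathsf M\big[2\gamma_k\langle r^k,r^k-r_z\rangle-G_k^2+N_k^2\big]\le2c(z)\,\mathsf M[N_k], \tag{12}$$
$$\mathsf M\big[\gamma_k\langle r^k,r^k+r^{k+1}-2r_z\rangle+N_kc(w^k)\big]\le2c(z)\,\mathsf M[N_k]. \tag{13}$$

*Proof.* We have $\|w^k-x^k\|^2\le\epsilon_k\to0$. Put $E_k=n(\|w^k-z\|^2-\|x^{k+1}-z\|^2)$. Expanding (10) gives
$$E_k=2\gamma_k\langle r^k,r^k-r_z\rangle-G_k^2+N_k^2-2N_k(\langle\xi^k,z\rangle-t). \tag{14}$$

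First choose $z$ with $Az=b$. By (11),
$$E_k\ge(4/\rho-1)G_k^2+\tfrac12N_k^2-2\|z\|_1^2,\qquad N_k+G_k\ge\|w^k-z\|-\|z\|-t.$$
Hence $\|x^{k+1}-z\|\le\vartheta_0\|w^k-z\|+B_0$, with $\vartheta_0<1$ and $B_0$ independent of $k$. As $w^k-x^k\to0$, the run is bounded. The stepsizes are bounded because $A^T$ is injective.

It follows that $\mathsf M[E_k]=0$ for every $z$. Now (12) follows from (14) and $\langle\xi^k,z\rangle-t\le c(z)$.

We also have $E_k=\langle N_k\xi^k-na^k,\,w^k+x^{k+1}-2z\rangle$, and $\langle\xi^k,x^{k+1}\rangle=t$ whenever $N_k>0$. Thus
$$E_k\ge\gamma_k\big\langle r^k,r^k+(b-Ax^{k+1})-2r_z\big\rangle+N_k\big(c(w^k)-2c(z)\big).$$
Since $b-Ax^{k+1}-r^{k+1}\to0$, this proves (13). $\square$

The next lemma shows that at least half of the constraint violation is carried by coordinates that have just crossed zero. The factor $\frac12$ fixes the constant in the cubic law.

**Lemma 3.2.** *For $k\ge2$ and every $y\in\mathbb R^n$ with $\|y\|_\infty\le\tau$,*
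$$\langle y,x^k\rangle\le\tau\Big(t+\frac{c(x^k)}2\Big)+\frac{\|y\|}{\sqrt n}\,(N_{k-1}+G_{k-1}).$$

*Proof.* Let $J=\{i:\xi_i^{k-1}x_i^k\ge0\}$. Then
$$\|x^k_J\|_1-\|x^k_{J^c}\|_1=\langle\xi^{k-1},x^k\rangle\le t,\qquad \|x^k_J\|_1+\|x^k_{J^c}\|_1=t+c(x^k).$$
So $\|x_J^k\|_1\le t+c(x^k)/2$. For $i\notin J$ we have $x_i^kw_i^{k-1}\le0$, and hence $|x_i^k|\le|x_i^k-w_i^{k-1}|$. By (10), $\|x^k_{J^c}\|\le(N_{k-1}+G_{k-1})/\sqrt n$. Apply Hölder's inequality on $J$ and the Cauchy–Schwarz inequality on $J^c$. $\square$

We work with means because there is no limit to study.

**Proposition 3.3.** *Suppose that the range of $A^T$ contains no vector of $\{\pm1\}^n$, as holds almost surely for a Gaussian matrix with $m<n$. If a run converges, then its limit solves the SFP.*

*Proof.* Let $x^k\to\bar x$. If $A\bar x\ne b$, then $a^k$ tends to a nonzero vector in the range of $A^T$. By (10) this vector is the limit of $N_k\xi^k/n$, so its entries have equal modulus, which is excluded. Thus $A\bar x=b$. Finally $c(w^k)\le\langle\xi^k,w^k-x^{k+1}\rangle\to0$, so $c(\bar x)\le0$. $\square$

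## 4. The residual and recovery theorems.

Assume (4), $e\ne0$ and $t=\|x^\dagger\|_1$. Define
$$g=\frac\rho2\min\Big\{1,\frac{n\|e\|^2}{\omega^2}\Big\},\qquad \Lambda=gL_0,\qquad s=K+gm, \tag{15}$$
with $g=\rho/2$ if $\omega=0$.

Dividing $x^\dagger,e,t,\omega$ and the iterates by $\|e\|$, and $\epsilon_k$ by $\|e\|^2$, maps runs to runs and leaves $g$ unchanged. In the lemmas and proofs of this section we therefore take $\|e\|=1$, so that $\sigma^2=1/m$.

We take $n$ large and work on the event of Lemma 2.3, for this $s$ and for the finitely many choices of $\tau$ made below. All estimates are uniform over this event, over runs and over means. Note that $L\ge L_0/2$ and $\|p\|^2\le1/(gL)$. Put $u^k=w^k-x^\dagger$, so that $r^k=e-Au^k$.

We record four estimates. Lemma 2.3(1) gives, uniformly in $k$,
$$\gamma_k=(1+o(1))\,\varphi(\|r^k\|),\qquad \varphi(y)=\tfrac\rho2\min\{1,ny^2/\omega^2\}, \tag{16}$$
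where $\varphi\equiv\rho/2$ if $\omega=0$. It also gives $G_k\le2\gamma_k\|r^k\|$. Lemma 2.3(2) and (11) give
$$m\|u^k\|^2\lesssim\|Au^k\|^2+L_0(N_k^2+G_k^2). \tag{17}$$
By (11) and Young's inequality,
$$2\gamma_k\langle r^k,r^k-r_z\rangle-G_k^2\ge(1-\rho/4)\gamma_k\|r^k\|^2-O(\|r_z\|^2).$$
So, whenever $\beta\ge0$ and $c(z)\le\beta$, inequality (12) yields
$$\mathsf M\big[\gamma_k\|r^k\|^2+G_k^2+N_k^2\big]\lesssim\beta\,\mathsf M[N_k]+\|r_z\|^2\lesssim\beta^2+\|r_z\|^2. \tag{18}$$
The second bound follows from the first because $\mathsf M[N_k]^2\le\mathsf M[N_k^2]$. Finally, Lemma 3.2 with $y=h^\tau$ and Lemma 2.3(3) give
$$\langle h,u^k\rangle\le\frac\tau2c(w^k)+2(N_{k-1}+G_{k-1})+d_\tau\|u^k\|+o_k, \tag{19}$$
where $o_k\ge0$ tends to $0$ as $k\to\infty$.

### 4.1. Bounded $\Lambda$.

In this subsection $\Lambda\le\Lambda_0$, and constants may also depend on $\Lambda_0$. Then $g\to0$, so $\omega>0$ and $g=\rho n/(2\omega^2)$. Moreover,
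$$gL\le\Lambda+g\log(1/g)\le\Lambda_0+1.$$

**Lemma 4.1.** *Let $\chi\in[1/(2+\Lambda_0),1]$ be such that $\beta=(1-\chi)/\ell$ satisfies $\beta\le g\ell$. Put $D_k=(g+\gamma_k)\|r^k-\chi e\|^2$. Then*
$$G_k\lesssim g+D_k,\qquad G_k^2\lesssim g^2+D_k, \tag{20}$$
*and there is a constant $\mu>0$ such that*
$$\mu\,\mathsf M[D_k]+\mathsf M[N_k^2]-2\beta\,\mathsf M[N_k]\le2g\chi^3\big(\mathsf M[\langle h,u^k\rangle]-\beta\ell\big)+O(g^2). \tag{21}$$

*Proof.* Let $z=x^\dagger+\beta v$ and $y=\beta p$. Then $c(z)\le\beta$, $r_z=\chi e-y$, $y\perp e$ and $\|y\|^2\le2g\le1$. Omitting the index $k$, we prove (20) together with
$$2\gamma\langle r,r-r_z\rangle-G^2-2g\chi^3(\langle r,e\rangle-\chi)\ge\mu D-O(g^2). \tag{22}$$
Since $\chi-\langle r,e\rangle=\langle h,u\rangle-\beta\ell$, inequality (21) then follows from (12). Put $B=24/(4-\rho)>6$.

**Case 1.** Suppose that $\|r\|\le B$. Since $n/\omega^2\to0$, the maximum in (8) equals $\omega$. Thus $\gamma=g\|r\|^2$ and $G\le2B^3g$, which gives (20). The identity
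$$2\big\langle\|r\|^2r-\chi^3e,\ r-\chi e\big\rangle=(\|r\|^2+\chi^2)\|r-\chi e\|^2+(\|r\|^2-\chi^2)^2$$
shows that
$$2\gamma\langle r,r-\chi e\rangle-2g\chi^3(\langle r,e\rangle-\chi)\ge\chi^2D.$$
Furthermore,
$$2\gamma\langle r,y\rangle=2\gamma\langle r-\chi e,y\rangle\ge-\tfrac12\chi^2D-2\chi^{-2}\gamma\|y\|^2,$$
and $\gamma\|y\|^2\lesssim g^2$. This proves (22).

**Case 2.** Suppose that $\|r\|>B$. By (16), $\gamma\ge g$, and so $\frac12\gamma\|r\|^2\le D\le3\gamma\|r\|^2$. Both $G$ and $G^2$ are at most $2\gamma\|r\|^2$, which gives (20). By (11) and $\|r_z\|\le2$, the left-hand side of (22) is at least
$$\gamma\big((2-\rho/2)\|r\|^2-6\|r\|\big)\ge(1-\rho/4)\gamma\|r\|^2.$$
This proves (22) again. $\square$

**Lemma 4.2.** *Let $\Lambda\le\Lambda_0$.*

1. *We have $\mathsf M[\|Au^k\|^2]+m\,\mathsf M[\|u^k\|^2]\lesssim sL/m$.*
2. *Suppose that $gm\ge K$, and let $\chi\in(0,1)$ solve $\chi+\frac12g\ell^2\chi^3=1$. Then*
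$$\mathsf M[\|r^k-\chi e\|^2]\lesssim\sqrt{K/s}+1/\ell,\qquad m\,\mathsf M[\|u^k\|^2]\ge g\exp\big(-O(\sqrt L)\big).$$

*Proof.* Taking means in (19) and using (11), we get
$$\mathsf M[\langle h,u^k\rangle]\le\frac{\tau+4}2\,\mathsf M[N_k+G_k]+d_\tau\mathsf M[\|u^k\|]. \tag{23}$$

For part 1, apply Lemma 4.1 with $\chi=1$ and $\beta=0$. Take $\tau=\sqrt{2L}$, so that $d_\tau^2=8KL+s\le9sL$. Put $X^2=\mathsf M[D_k+N_k^2]+g^2$. By (20), (17) and $gL_0\le\Lambda_0$,
$$\mathsf M[G_k^2]\lesssim X^2,\qquad \mathsf M[\|Au^k\|^2]\le X^2/g,\qquad m\,\mathsf M[\|u^k\|^2]\lesssim X^2/g.$$
Now (21) and (23) give
$$X^2\lesssim g\sqrt L\,X+\sqrt{gsL/m}\,X+g^2.$$
Since $g\le X$ and $g\le s/m$, we obtain $X^2\lesssim gsL/m$, and part 1 follows.

For part 2, the root satisfies $\chi\ge1/(2+\Lambda_0)$, and
$$\beta=\frac{1-\chi}\ell=\tfrac12g\ell\chi^3\asymp g\ell\to0.$$
So Lemma 4.1 applies, and $2g\chi^3=4\beta/\ell$. Put $\vartheta=(\tau+4)/\ell\le2$. Inserting (23) into (21) gives
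$$\mu\,\mathsf M[D_k]+\mathsf M\big[N_k^2-2(1+\vartheta)\beta N_k\big]+4\beta^2\le2\vartheta\beta\,\mathsf M[G_k]+\frac{4\beta}\ell d_\tau\mathsf M[\|u^k\|]+O(g^2).$$
The second term on the left is at least $-(1+\vartheta)^2\beta^2$. By (20), the first term on the right is at most $\frac\mu2\mathsf M[D_k]+O(\beta^2/\ell)$. Therefore
$$\frac\mu2\mathsf M[D_k]\le\beta^2\Big((\vartheta-1)(\vartheta+3)+\frac{B_1}\ell\Big)+\frac{4\beta}\ell d_\tau\mathsf M[\|u^k\|], \tag{24}$$
where $B_1>0$ depends only on $\rho$ and $\Lambda_0$. We use (24) with two values of $\tau$.

First let $\tau=\sqrt{2L}$, so that $\vartheta=1+5/\ell$. Part 1 and $s\le2gm$ give
$$d_\tau\mathsf M[\|u^k\|]\lesssim\frac{\sqrt{(KL+s)sL}}m\lesssim\beta\ell\Big(\sqrt{K/s}+\frac1\ell\Big).$$
Hence $\mathsf M[D_k]\lesssim\beta^2(\sqrt{K/s}+1/\ell)$. Since $\beta^2/g\lesssim1$, the first estimate follows.

Next let $\tau=\ell-B_1-5$. Then the bracket in (24) is at most $-3/\ell$. The left-hand side is nonnegative, so $d_\tau\mathsf M[\|u^k\|]\ge3\beta/4$. For this $\tau$ we have $d_\tau^2\le s\exp(O(\sqrt L))$. As $\beta\gtrsim g$ and $s\le2gm$, the second estimate follows. $\square$

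### 4.2. Large $\Lambda$.

Now $\gamma_k$ need not be small, and the term $G_k$ in (23) can no longer be absorbed. We avoid it by weighting the iterations with $N_k$ and using (13).

**Lemma 4.3.**

1. *If $\Lambda\ge1$, then $\mathsf M[\|r^k\|^2]\lesssim\Lambda^{-1/2}$ and $m\,\mathsf M[\|u^k\|^2]\lesssim1$.*
2. *If $\Lambda\to\infty$ and $\zeta\in(0,1)$ is fixed, then $m\,\mathsf M[\|u^k\|^2]\ge g\exp(-2\zeta L)$ for large $n$.*

*Proof.* Let $\beta=1/\ell$ and $z=x^\dagger+\beta v$. Then $c(z)\le\beta$ and $\|r_z\|^2=\beta^2\|p\|^2\le2\beta^2/\Lambda$. By (18),
$$\mathsf M\big[\gamma_k\|r^k\|^2+G_k^2+N_k^2\big]\lesssim\beta^2\lesssim1/L_0. \tag{25}$$
By (16), $\gamma_k\ge\frac12g\min\{1,\|r^k\|^2\}$. Hence
$$\|r^k\|^2\le\Lambda^{-1/2}+2\Lambda^{1/2}g^{-1}\gamma_k\|r^k\|^2.$$
Together with (25) this gives the first estimate of part 1. The second follows from (17), (25) and $\|Au^k\|\le1+\|r^k\|$.

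For part 2, put $y_k=\|r^k\|$ and $\psi(y)=y\varphi(y)$. The function $\psi$ is nondecreasing, so a primitive $\Psi$ of it satisfies
$$\psi(y_k)(y_{k+1}-y_k)\le\Psi(y_{k+1})-\Psi(y_k).$$
Taking means and using (16), we find $\mathsf M[\gamma_ky_ky_{k+1}]\le(1+o(1))\mathsf M[\gamma_ky_k^2]$. By (25), therefore,
$$\mathsf M[\gamma_k\langle r^k,r^k+r^{k+1}\rangle]\ge-o(\beta^2).$$
Also $\mathsf M[\gamma_ky_k]\,\|r_z\|=o(\beta^2)$. So (13) gives
$$\mathsf M[N_kc(w^k)]\le2\beta\,\mathsf M[N_k]+o(\beta^2). \tag{26}$$

Take $\tau=(1-\zeta)\ell$. We claim that $d_\tau^2\mathsf M[\|u^k\|^2]$ is bounded away from $0$ for large $n$. Suppose instead that it tends to $0$ along some sequence of dimensions, matrices in the event, runs and means. Since $1=\langle e,r^k\rangle+\langle h,u^k\rangle$, inequality (19) gives
$$1\le\frac\tau2c(w^k)+Y_k,\qquad Y_k=\|r^k\|+2(N_{k-1}+G_{k-1})+d_\tau\|u^k\|+o_k. \tag{27}$$
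By part 1, (25) and our supposition, $\mathsf M[Y_k^2]\to0$. Multiply (27) by $N_k$ and use (25) and (26). This yields
$$\mathsf M[N_k]\le(1-\zeta)\mathsf M[N_k]+o(\beta).$$
Thus $\mathsf M[N_k]=o(\beta)$. The first bound in (18) then gives $\mathsf M[G_k]=o(\beta)$. Taking means in (27) and using (11), we arrive at $1\le o(1)$. This contradiction proves the claim.

Finally,
$$d_\tau^2\le8sL+s\exp\big((2\zeta-\zeta^2+o(1))L\big)=o\big(s\exp(2\zeta L)\big).$$
Since $s\le3m$ and $g\le2$, part 2 follows. $\square$

### 4.3. The main theorems.

**Theorem 4.4.** *Let $A$ be standard Gaussian, let $x^\dagger$ be $K$-sparse, and assume (4), $e\neq0$ and $t=\|x^\dagger\|_1$. Fix $\rho\in(0,4)$. With $\Lambda$ as in (15), let $\kappa\in(0,1)$ solve*
$$\kappa+\Lambda\kappa^3=1.$$
*Then for each $\varepsilon>0$, w.h.p. every run of Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\|b-Ax^k-\kappa e\|^2\le\varepsilon\|e\|^2.$$
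*If $\sqrt n\|e\|\ge\omega$, and in particular if $\omega=0$, then $\kappa\to0$.*

*Proof.* By Lemma 3.1 we may replace $x^k$ by $w^k$. Passing to subsequences, we may assume that $\Lambda$ has a limit $\Lambda_\infty\in[0,\infty]$.

If $\Lambda_\infty=0$, then $\kappa\to1$. Moreover,
$$\frac{sL}m\le\frac Km\log\frac nK+\Lambda+g\log\frac1g, \tag{28}$$
and the right-hand side tends to $0$. Lemma 4.2(1) gives the result.

If $0<\Lambda_\infty<\infty$, then $K/(gm)=KL_0/(\Lambda m)\to0$ and $L=L_0+O(\log L_0)$. So $\frac12g\ell^2\to\Lambda_\infty$, and the root $\chi$ in Lemma 4.2(2) satisfies $\chi-\kappa\to0$. That lemma gives the result.

If $\Lambda_\infty=\infty$, then $\kappa\to0$ and Lemma 4.3(1) applies. This case occurs when $\sqrt n\|e\|\ge\omega$, because then $\Lambda=\rho L_0/2$. $\square$

By convexity, the residuals of the averaged iterates $T^{-1}\sum_{k\le T}x^k$ obey the same law in the limit. Averaging therefore does not undo the fitting of the noise.

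**Theorem 4.5.** *Under the assumptions of Theorem 4.4, and with $g$ and $s$ as in (15), w.h.p. every run satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\|x^k-x^\dagger\|^2\lesssim\sigma^2\min\Big\{1,\ \frac sm\log\frac ns\Big\}. \tag{29}$$
*If in addition $gm\ge K$, then for each fixed $\zeta>0$, w.h.p. every run satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\|x^k-x^\dagger\|^2\ge\sigma^2g\Big(\frac sn\Big)^{\zeta}. \tag{30}$$

*Proof.* As before, replace $x^k$ by $w^k$ and assume $\Lambda\to\Lambda_\infty$.

If $\Lambda_\infty\le1$, then $sL/m\le2$ for large $n$ by (28), and (29) follows from Lemma 4.2(1) with $\Lambda_0=2$. If $\Lambda_\infty>1$, then $sL/m\ge gL\ge\frac12$ for large $n$, and (29) follows from Lemma 4.3(1).

The bound (30) follows from Lemma 4.2(2) if $\Lambda_\infty<\infty$, and from Lemma 4.3(2) if $\Lambda_\infty=\infty$. $\square$

**Remark 3.** For $\omega=1$, Theorem 4.5 gives three ranges.

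| Noise level | Long-run squared error |
|---|---|
| $nm\sigma^2\le 2K/(\rho m)$ | $O(\sigma^2K\log(n/K)/m)$ |
| $2K/(\rho m)\le nm\sigma^2\le1$ | $nm\sigma^4\cdot n^{o(1)}$ |
| $nm\sigma^2\ge1$ | $\sigma^2\cdot n^{o(1)}$ |

For $\omega=0$ the last row holds at every noise level. Suppose that $m/K$ is at least a fixed positive power of $n$. Then the methods with $\omega=0$ lose a power of $n$ against (6). So does the method with $\omega=1$, once the noise exceeds the first threshold by a power of $n$.

On the other hand, a floor $\omega\ge\|e\|\sqrt{mn/K}$ gives $s\le3K$, and so restores the LASSO error bound at any noise level. Raising the floor is equivalent to expressing $b$ and $t$ in larger units.

## 5. Other radii and other proportions.

### 5.1. An underestimated radius.

Let $\Delta=\|x^\dagger\|_1-t\ge0$. Every point of $C$, including the LASSO solution, is at squared distance at least $\Delta^2/K$ from $x^\dagger$. The relaxed iterates are much less sensitive to $\Delta$.

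**Theorem 5.1.** *Let $A$ be standard Gaussian, let $x^\dagger$ be $K$-sparse, and assume (4). Fix $\rho\in(0,4)$, let $0\le t\le\|x^\dagger\|_1$, and allow $e=0$. Then w.h.p. every run of Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\|x^k-x^\dagger\|^2\lesssim\sigma^2+\frac{\omega^2}{mn}+\frac{\Delta^2}m\log\frac nm.$$
*The last term is $o(\|x^\dagger\|^2)$, even for $t=0$.*

*Proof.* The derivations of (16)–(18) do not use the normalization of $e$, and they need only $t\le\|x^\dagger\|_1$.

If $e=0$, let $z=x^\dagger$. Otherwise apply Lemma 2.3(4) to $e/\|e\|$ with $s=m$, and let $z=x^\dagger+\|e\|v/\ell$. In both cases $c(z)\le\Delta+\|e\|/\ell$ and $\|r_z\|\le\|e\|/\ell$, where $\ell=\sqrt{2L_0}-1$. By (18),
$$\mathsf M\big[\gamma_k\|r^k\|^2+G_k^2+N_k^2\big]\lesssim\Delta^2+\|e\|^2/L_0.$$
By (16), $\|r^k\|^2\le\omega^2/n+(4/\rho)\gamma_k\|r^k\|^2$. Since $\|Au^k\|\le\|e\|+\|r^k\|$, inequality (17) gives
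$$m\,\mathsf M[\|u^k\|^2]\lesssim\|e\|^2+\omega^2/n+L_0\Delta^2.$$
The final assertion follows from $\Delta^2\le K\|x^\dagger\|^2$ and (4). $\square$

### 5.2. Proportional dimensions.

The compressed sensing experiments in [8] have $n/m\in\{2,4\}$. The loss against the LASSO also occurs at a fixed ratio.

**Proposition 5.2.** *Let $A$ be standard Gaussian with $m/n\to\delta\in(0,1)$, and fix $\rho\in(0,4)$. Let $x^\dagger$ be arbitrary, $t=\|x^\dagger\|_1$, $e\ne0$ and $\sqrt n\|e\|\ge\omega$. Then w.h.p. every run of Algorithm 1 and every mean satisfy*
$$\mathsf M[\|A(x^k-x^\dagger)\|^2]\gtrsim\|e\|^2,\qquad \mathsf M[\|x^k-x^\dagger\|^2]\gtrsim\sigma^2,$$
*with constants depending only on $\rho$ and $\delta$.*

*Proof.* Normalize $\|e\|=1$. By Lemma 2.2(1), w.h.p. $\|A\|\le2\sqrt n$ and $\gamma_k\lesssim1$. Since $\omega\le\sqrt n$, we also have $\gamma_k\ge\rho/8$ whenever $\|r^k\|\ge\frac12$.

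Put $\mu=\frac\rho8(1-\frac\rho4)$, and let $\ell$ now denote the constant $\sqrt{2/\mu}$. W.h.p. a fixed positive proportion of the entries of $h=A^Te$ exceed $\ell$ in modulus. The construction in the proof of Lemma 2.3(4) thus gives $v$ with $\|v\|_1\le1$, $\langle h,v\rangle=\ell$ and $\|v\|^2\lesssim1/n$. For $z=x^\dagger+v/\ell$ we have $c(z)\le1/\ell$, $r_z\perp e$ and $\|r_z\|\lesssim1$.

Let $F(r)=(2-\rho/2)\|r\|^2-2\langle r,r_z\rangle$. By (11) and (12),
$$\mathsf M[\gamma_kF(r^k)]\le\mathsf M[2N_k/\ell-N_k^2]\le\ell^{-2}=\mu/2.$$
On the other hand, $F(e)=2-\rho/2$. So $\gamma_kF(r^k)\ge\mu$ whenever $r^k$ lies in a ball of fixed positive radius around $e$. Elsewhere $\gamma_kF(r^k)\ge-O(1)$. Consequently
$$\gamma_kF(r^k)\ge\mu-O(\|r^k-e\|^2)\quad\text{for all }k.$$
Taking means gives $\mathsf M[\|r^k-e\|^2]\gtrsim1$, which is the first bound. The second follows from $\|A\|^2\le4n\lesssim m$. $\square$

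## Conclusions.

In the Gaussian regime (4), with the exact radius, replacing the $\ell_1$ ball by a half-space changes what the CQ algorithm estimates. With the stepsizes of Yang and of López et al., the iterates asymptotically interpolate the noise. The floor of Gibali, Mai and Vinh prevents this at low noise, and the cubic equation (5) describes the transition.

These results are asymptotic and concern long-run averages. They give no iteration counts and do not address early stopping, and we have run no numerical experiments. The residual is determined up to $o(\|e\|)$, but (29) and (30) still differ by a factor $n^{o(1)}$. The exact order of the recovery error remains open.
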